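# Sharp Hölder and Lipschitz Estimates for Selections of Minkowski Differences of Sets That Fit under Rotation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The set order induced by the Minkowski difference, and its nonlinear scalarization, rest on the translations that carry one set into another. We ask how stably such a translation can be chosen when no interior condition holds. For a fixed compact convex set in the plane, we consider the compact subsets of the unit disc that fit into it after every rotation through an angle at most $\vartheta$. On this family we construct an exact selection of the Minkowski difference that is $1/2$-Hölder in the Hausdorff distance and locally Lipschitz along $C^1$ flows that stay in the family on an open time interval. The constants do not depend on the containing set. In particular, a planar set that fits in every orientation can be turned at a speed bounded by an absolute multiple of its diameter. For subsets of the unit ball that fit in every orientation, we then find the worst-case order of the best Lipschitz constant of an $\varepsilon$-approximate selection. Under rotations, perturbations of the inner set and perturbations of the outer set, the orders are $1,\ \varepsilon^{-1/2},\ \varepsilon^{-1}$ in the plane, and $\varepsilon^{-1/2},\ \varepsilon^{-1},\ \varepsilon^{-1}$ in every higher dimension.

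2020 *Mathematics Subject Classification.* 49J53, 52A10, 52A20, 54C65, 90C31.

*Key words and phrases.* Minkowski difference; set optimization; nonlinear scalarization; approximate solutions; Lipschitz selection.

## 1. INTRODUCTION

In set optimization each decision produces a set of outcomes, and decisions are ranked by an order on sets [9, 11]. Karaman et al. [8] introduced orders based on the Minkowski difference
$$A\dot-B=\{w:\ B+w\subset A\}.$$
A comparison in these orders is certified by a translation that places one set inside the other. The associated scalarization is the optimal value of a problem whose feasible set is $A\dot-B$. Stability in this theory therefore depends on how such translations respond to the data.

Most known results are qualitative. Semicontinuity of solution maps was studied in [12], approximate weak solutions by Gupta and Srivastava [5], and the scalarization by Zhang and Xu [16]. Building on the approach of Han and Li [6], Preechasilp and Wangkeeree [13] gave a Lipschitz estimate for weak $\varepsilon$-minimal solutions, with a constant of order $1/\varepsilon$. Two ideas guide their paper. One is to assume only that the relevant Minkowski differences are nonempty. The other is that different perturbations, treated separately, should obey sharper estimates.

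The estimates of [13] require both $A\dot-B$ and $B\dot-A$ to be nonempty, which for compact sets makes $A$ a translate of $B$ (Remark 2.1). The next case is a set that also rotates, and here the question meets a problem of Croft in convex geometry. If a convex set contains a translate of $B$ in every orientation, can the translate be chosen continuously? Janzer [7, Theorems 1.4 and 1.5] proved that it can in the plane, and that it cannot in general in $\mathbb R^3$. His planar proof uses compactness and gives no modulus of continuity.

The usual sources of a modulus are an interior point [14] or uniform convexity [2], and neither is available here. The finiteness principles of Fefferman and Shvartsman [3] characterize the existence of Lipschitz selections, but leave the necessary estimates to be proved. This paper makes three contributions.

First, we show that in the plane the ability to fit after small rotations can replace the interior condition. For a fixed convex set $A$, this hypothesis yields an exact selection of $B\mapsto A\dot-B$ that is $1/2$-Hölder in the Hausdorff distance and Lipschitz along flows (Theorem 4.1). The constants are independent of $A$. In particular, Janzer's continuous selection can be replaced by one with a universal Lipschitz constant. This is our main result.

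Second, in every dimension, nonemptiness on a parameter interval and a one-sided second-order bound improve the constant for approximate Minkowski differences from $1/\varepsilon$ to $1/\sqrt\varepsilon$ (Theorem 3.1). The same holds for the corresponding scalarization.

Third, for sets that fit in every orientation, we determine how much is gained by separating the perturbations (Theorem 5.1). The worst-case orders for $\varepsilon$-approximate solutions are as follows.

| | $n=2$ | $n\ge3$ |
|---|---|---|
| Lipschitz constant of a selection, $B$ rotated | $1$ | $\varepsilon^{-1/2}$ |
| Lipschitz constant of a selection, $B$ perturbed | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |
| Lipschitz constant of a selection, $A$ perturbed | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Length of a shortest motion between two positions | $1$ | $\varepsilon^{-1/2}$ |

These results concern the containment problem underlying the order. We do not claim them for the solution maps of arbitrary set optimization problems.

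Section 2 fixes the notation and recalls the classical estimate. Section 3 treats approximate differences and the scalarization. Section 4 proves the planar selection theorem, and Section 5 establishes the table.

## 2. PRELIMINARIES

We work in Euclidean $\mathbb R^n$, $n\ge2$, with closed unit ball $\mathbb B$, unit sphere $\mathbb S$ and standard basis $e_1,\dots,e_n$. Throughout, $A$ is a nonempty compact convex set and $B$ is a nonempty compact set. We write $\mathcal H$ for the Hausdorff distance and $h_B(u)=\max_{b\in B}\langle b,u\rangle$ for the support function. The notation $X\lesssim Y$ means $X\le cY$ with an absolute constant $c$.

The group $SO(n)$ carries the operator norm distance. For $\rho,\rho'\in SO(n)$ there is a skew-symmetric $\Omega$ with
$$\rho'=\exp(\Omega)\rho,\qquad \|\Omega\|\le\tfrac\pi2\|\rho-\rho'\|\le\pi. \tag{2.1}$$

Let $C$ be a pointed convex cone and let $e\in\operatorname{int}C$ be a unit vector. Following [8], $A\preceq_C^{m_2}B$ means that $(A\dot-B)\cap(-C)\ne\varnothing$. When $A\dot-B\neq\varnothing$, the scalarization of this order is
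$$I_e^{m_2}(A,B)=\inf\{t:\ A\preceq_C^{m_2}te+B\}=\min_{w\in A\dot-B}\varphi_e(w), \tag{2.2}$$
where $\varphi_e(w)=\inf\{t: w\in te-C\}$. The function $\varphi_e$ satisfies $\varphi_e(te)=t$ and is Lipschitz with constant $\ell_e=1/\operatorname{dist}(e,\partial C)$.

**Remark 2.1.** Suppose that $B+w\subset A$ and $A+w'\subset B$. Then $A+w+w'\subset A$, so boundedness gives $w+w'=0$ and $A=B+w$. Convexity is not used here. Thus the two-sided hypothesis of [13, Theorem 5.6] makes the compared values translates of one another. We assume nonemptiness in one direction only.

**Definition 2.1.** For $\varepsilon\ge0$, the set of *$\varepsilon$-solutions* of the containment problem is
$$S_\varepsilon(A,B)=(A+\varepsilon\mathbb B)\dot-B=\{w:\ \langle w,u\rangle\le h_A(u)-h_B(u)+\varepsilon\ \ \forall u\in\mathbb S\}. \tag{2.3}$$

This set is compact and convex. If $A,B\subset\mathbb B$, it lies in $(2+\varepsilon)\mathbb B$. If $A\dot-B\ne\varnothing$, it is the set of weak $\varepsilon$-minimal solutions, in the sense of [5, 13], of the objective
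$$F(w)=\Big\{\max_{b\in B}\operatorname{dist}(b+w,A)\,e\Big\}.$$

**Definition 2.2.** The set $B$ *fits into $A$ in every orientation* if $A\dot-\rho B\ne\varnothing$ for all $\rho\in SO(n)$. If also $A,B\subset\mathbb B$, the pair $(A,B)$ is *admissible*.

The next estimate is the classical convex-combination bound [1, 14], which is also the mechanism of [13].

**Proposition 2.1.** *Let $A,A',B,B'\subset\mathbb B$, with $A\dot-B$ and $A'\dot-B'$ nonempty, and let $0<\varepsilon\le1$. Then*
$$\mathcal H\big(S_\varepsilon(A,B),S_\varepsilon(A',B')\big)\le\frac5\varepsilon\big(\mathcal H(A,A')+\mathcal H(B,B')\big).$$

*Proof.* Put $\delta=\mathcal H(A,A')+\mathcal H(B,B')$ and $\lambda=\delta/(\varepsilon+\delta)$. Take $w\in S_\varepsilon(A,B)\subset S_{\varepsilon+\delta}(A',B')$ and $w'\in S_0(A',B')$. By (2.3), the point $(1-\lambda)w+\lambda w'$ belongs to $S_\varepsilon(A',B')$. Its distance from $w$ is at most $5\lambda$. Now exchange the two pairs. □

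The Steiner point of a nonempty compact convex set $K$ is $n\int_{\mathbb S}h_K(u)u\,d\omega(u)$, where $\omega$ is the uniform probability measure. It belongs to $K$ [15] and is $n$-Lipschitz in $K$. Hence an $L$-Lipschitz map with nonempty compact convex values has an $nL$-Lipschitz selection.

## 3. LIPSCHITZ PROPERTIES OF THE SCALARIZING MAP

Proposition 2.1 moves an approximate solution towards an exact solution at the new parameter. A better estimate comes from aiming at an exact solution further along the parameter interval.

**Theorem 3.1.** *Let $d,\kappa>0$, and let $A_s,B_s\subset\mathbb B$ for $s\in[a-d,b+d]$. Assume that*

*(i) $A_s\dot-B_s\ne\varnothing$ for every $s$;*

*(ii) for each $u\in\mathbb S$, the function $s\mapsto h_{A_s}(u)-h_{B_s}(u)-\kappa s^2/2$ is concave.*

*Then, for $0<\varepsilon\le1$, the map $s\mapsto S_\varepsilon(A_s,B_s)$ is Lipschitz on $[a,b]$ with constant*
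$$L=5\max\Big\{\sqrt{\frac{\kappa}{2\varepsilon}},\ \frac1d\Big\}.$$
*The function $s\mapsto I_e^{m_2}(A_s+\varepsilon\mathbb B,B_s)$ is Lipschitz there with constant $\ell_eL$.*

*Proof.* Put $g_s=h_{A_s}-h_{B_s}$ and $T=\min\{\sqrt{2\varepsilon/\kappa},d\}$. Let $s\in[a,b]$, $w\in S_\varepsilon(A_s,B_s)$ and $w'\in S_0(A_{s+T},B_{s+T})$. For $\lambda\in[0,1]$ and $u\in\mathbb S$,
$$
\begin{aligned}
\langle(1-\lambda)w+\lambda w',u\rangle
&\le(1-\lambda)g_s(u)+\lambda g_{s+T}(u)+(1-\lambda)\varepsilon\\
&\le g_{s+\lambda T}(u)+\tfrac\kappa2\lambda(1-\lambda)T^2+(1-\lambda)\varepsilon\\
&\le g_{s+\lambda T}(u)+\varepsilon .
\end{aligned}
$$
Thus $w$ lies within $5\lambda$ of $S_\varepsilon(A_{s+\lambda T},B_{s+\lambda T})$. The same argument applies with $-T$ in place of $T$. This gives the constant $5/T$ for parameters at distance at most $T$, and subdivision gives it on $[a,b]$. The last assertion follows from (2.2). □

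**Corollary 3.1.** *If $(A,B)$ is admissible and $0<\varepsilon\le1$, then $\rho\mapsto S_\varepsilon(A,\rho B)$ is Lipschitz on $SO(n)$ with constant $6/\sqrt\varepsilon$. The function $\rho\mapsto I_e^{m_2}(A+\varepsilon\mathbb B,\rho B)$ is Lipschitz with constant $6\ell_e/\sqrt\varepsilon$.*

*Proof.* Let $B_s=\exp(s\Omega)\rho B$, where $\Omega$ is skew-symmetric and $\|\Omega\|=1$. Then $h_{B_s}(u)$ is a maximum of functions of $s$ with second derivative at least $-1$. Theorem 3.1 applies with $\kappa=1$ and arbitrarily large $d$. Use (2.1) and $5\pi/(2\sqrt2)<6$. □

The following variant of Janzer's example [7, Theorem 1.5] shows that a single pair attains this order when $n\ge3$.

**Example 3.1.** Let $n\ge3$ and choose coordinates with $e=e_3$. Put
$$Q_\pm=\{q\in\mathbb S:\ \pm q_1q_2\ge0\},\qquad A=\operatorname{conv}\big((Q_++e_3)\cup(Q_--e_3)\big),\qquad B=[-e_1,e_1].$$
The sets $Q_\pm$ are centrally symmetric and cover $\mathbb S$. Hence $B$ fits into $A$ in every orientation, and $(A/2,B/2)$ is admissible.

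Let $\nu=(\cos\theta,\sin\theta,0,\dots,0)$ and $B_\theta=[-\nu,\nu]$. Suppose that $0<\theta\le1/2$ and $\theta\ge10\sqrt\varepsilon$. Set $\beta=\theta^2/10$ and $z_\pm=\pm\nu-\beta e_3$. On $Q_++e_3$, the functionals $\langle\cdot,z_\pm\rangle$ are at most $1-\beta+\beta^2/2$. On $Q_--e_3$, they are at most $\cos\theta+2\beta\le1-\beta$. Every $w\in S_\varepsilon(A,B_\theta)$ therefore satisfies
$$\langle w\pm\nu,z_\pm\rangle\le1-\beta+\beta^2/2+2\varepsilon .$$
Averaging these inequalities gives $w_3\ge1-\beta/2-2\varepsilon/\beta\ge3/4$. Changing the signs of the second and third coordinates preserves $A$, so $w_3\le-3/4$ on $S_\varepsilon(A,B_{-\theta})$.

The set $A$ lies in the unit cylinder about $\mathbb Re_3$. The parallelogram law then gives $|w-w_3e_3|^2\le(1+\varepsilon)^2-1\le3\varepsilon$ in both cases. Consequently,
$$I_e^{m_2}(A+\varepsilon\mathbb B,B_\theta)-I_e^{m_2}(A+\varepsilon\mathbb B,B_{-\theta})\ge\tfrac32-2\ell_e\sqrt{3\varepsilon}.$$
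Take $\theta=10\sqrt\varepsilon$. For small $\varepsilon$, the scalarization and every selection have Lipschitz constant at least a fixed multiple of $\varepsilon^{-1/2}$.

**Remark 3.1.** For $\varepsilon=0$, the scalarization in Example 3.1 is discontinuous at $\theta=0$. Thus the continuity assertion quoted in [13, Proposition 3.7] needs a hypothesis beyond continuity, compact values and nonemptiness of the differences.

## 4. HÖLDER AND LIPSCHITZ SELECTIONS IN THE PLANE

In this section $n=2$, and $R_\theta$ is the rotation through the angle $\theta$. Fix a compact convex set $A$, of any size, and a number $0<\vartheta\le1$. Let
$$\mathcal F=\{B\subset\mathbb B\text{ nonempty and compact}:\ A\dot-R_\theta B\ne\varnothing\text{ whenever }|\theta|\le\vartheta\}.$$
This family is closed under Minkowski convex combinations. Membership does not imply that $A\dot-B$ has an interior point. For example, a body of constant width has exactly one position, in each orientation, inside a circumscribed parallelogram.

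A *unit flow* is a family of compact sets $B_s\subset\mathbb B$ transported by an equation $\dot x=v(x,s)$, where $v$ is $C^1$ and
$$|v|\le1,\qquad\|D_xv\|\le1,\qquad|\partial_sv|\le1\qquad\text{for }x\in\mathbb B .$$
Rotation about the origin at unit angular speed is a unit flow. Any $C^1$ flow in $\mathbb B$ on a compact time interval becomes one after time is rescaled.

**Theorem 4.1.** *For every $\varepsilon\in[0,1]$ there is a map $\sigma:\mathcal F\to\mathbb R^2$ with $\sigma(B)\in S_\varepsilon(A,B)$ and the following properties.*

*(i) If $B_0,B_1\in\mathcal F$ and $H=\mathcal H(B_0,B_1)>0$, then*
$$|\sigma(B_0)-\sigma(B_1)|\lesssim\frac1\vartheta\,\frac{H}{\sqrt{H+\varepsilon}} .$$

*(ii) If $d>0$ and a unit flow $B_s$ stays in $\mathcal F$ for $s\in[a-d,b+d]$, then*
$$|\sigma(B_s)-\sigma(B_{s'})|\lesssim\Big(\frac1\vartheta+\frac1d\Big)|s-s'|,\qquad s,s'\in[a,b].$$

*The implied constants are absolute. In particular, they do not depend on $A$ or $\varepsilon$.*

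We will choose the position of greatest clearance for an averaged copy of $B$. This position is sensitive to the data only when two contact normals are close. The rotation hypothesis forces the support function of $B$ to be regular near exactly those normals.

### 4.1. Construction of the selection

Write $u(t)=(\cos t,\sin t)$ and, for $B\in\mathcal F$, put $h(t)=h_B(u(t))$. The function $h$ is $1$-Lipschitz, and $h(t)+t^2/2$ is convex. Hence
$$\mu_h=h''+dt$$
is a nonnegative measure, and $\mu_h(J)\le2+|J|$ for every compact interval $J$. Define
$$M_\tau f(t)=\frac1{2\tau}\int_{-\tau}^{\tau}f(t+y)\,dy .$$
Jensen's inequality gives
$$h\le M_\tau h+\tau^2/6. \tag{4.1}$$

Fix an odd integer $k\ge3$. Put $N=(2\pi/k)\mathbb Z$ and $p(t)=h_A(u(t))+\varepsilon+1/k$, and let
$$P_k=\{x:\ \langle x,u(t)\rangle\le p(t)\ \ \forall t\in N\}.$$
No two of these normals are opposite. Call $t_1,t_2,t_3\in N$ a *balanced triple* if $\sum\lambda_ju(t_j)=0$ for some $\lambda_j>0$ with $\sum\lambda_j=1$.

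For a $2\pi$-periodic function $g$, consider the linear program
$$\text{maximize }r\quad\text{subject to}\quad\langle w,u(t)\rangle+r+g(t)\le p(t),\quad t\in N. \tag{4.2}$$
By duality and Carathéodory's theorem, its value is
$$r(g)=\min\sum_{j=1}^3\lambda_j\big(p(t_j)-g(t_j)\big), \tag{4.3}$$
where the minimum is over balanced triples. Thus $r$ is concave, nonincreasing and $1$-Lipschitz in the supremum norm.

A minimizing triple is called *active*. Its three constraints are equalities at every optimum, and they determine the optimal point $w(g)$ uniquely. The map $w$ is affine on each of the finitely many closed polyhedral regions where a given triple is active. It is therefore Lipschitz, with a constant that may depend on $k$.

For $B\in\mathcal F$ and a balanced triple, set
$$\Psi(y)=\sum_{j=1}^3\lambda_j\big(p(t_j)-h(t_j+y)\big).$$
The function $\Psi(y)-y^2/2$ is concave. For $|y|\le\vartheta$, a translate of $R_{-y}B$ lies in $A$. Summing the corresponding support inequalities with weights $\lambda_j$ gives
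$$\Psi(y)\ge\varepsilon+1/k,\qquad|y|\le\vartheta. \tag{4.4}$$
In particular, $r(h)\ge\varepsilon+1/k$. We define
$$\tau=\min\{\sqrt{r(h)},\vartheta/2\},\qquad g=M_\tau h,\qquad\sigma_k(B)=w(g). \tag{4.5}$$

**Lemma 4.1.** *We have $\tau^2/3\le r(g)\le r(h)+\tau^2/6$ and $B+\sigma_k(B)\subset P_k$.*

*Proof.* The upper bound follows from (4.1) and (4.3). For any balanced triple, $\Psi(0)\ge r(h)\ge\tau^2$. If $|y|\le\tau$, concavity and (4.4) give
$$\Psi(y)\ge\tfrac12\Psi(0)+\tfrac12\Psi(2y)-\tfrac12y^2\ge\tfrac12(\tau^2-y^2).$$
Averaging over $[-\tau,\tau]$ and minimizing over triples yields $r(g)\ge\tau^2/3$. By (4.1), $h\le g+r(g)$. The inclusion now follows from (4.2). □

### 4.2. Regularity at the contact normals

Choose a triple active for $g$. Label it, modulo $2\pi$, so that the shortest of its three arcs runs from $t_1$ to $t_2=t_1+\alpha$. Put
$$J_0=[t_1-\tau,\ t_2+\tau].$$
The next lemma is the key estimate.

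**Lemma 4.2.** *Every compact interval $J\supset J_0$ satisfies $\mu_h(J)\le24|J|/\vartheta$.*

*Proof.* Let $\ell=|J|$. If $3\ell>\vartheta$, then $\mu_h(J)\le2+\ell\le7\ell/\vartheta$.

Suppose that $3\ell\le\vartheta$. Since $2\tau\le\ell$, we have $\tau<\vartheta/2$, and so $\tau^2=r(h)$. For the active triple, the mean of $\Psi$ over $[-\tau,\tau]$ equals $r(g)$. By Lemma 4.1, this is at most $7\tau^2/6\le\ell^2$. Choose $y_0\in[-\tau,\tau]$ with $\Psi(y_0)\le\ell^2$.

Both points $y_0\pm2\ell$ lie in $[-\vartheta,\vartheta]$, so (4.4) gives
$$2\Psi(y_0)-\Psi(y_0+2\ell)-\Psi(y_0-2\ell)\le2\ell^2 .$$
Expressing the second difference through $h''=\mu_h-dt$, we obtain
$$\sum_{j=1}^3\lambda_j\int\big(2\ell-|t-t_j-y_0|\big)_+\,d\mu_h(t)\le6\ell^2 .$$
All three terms are nonnegative. Moreover,
$$\lambda_3=|\lambda_1u(t_1)+\lambda_2u(t_2)|\le\lambda_1+\lambda_2,$$
so $\lambda_j\ge1/4$ for some $j\in\{1,2\}$. For this $j$, the point $t_j+y_0$ lies in $J$, and the integrand is at least $\ell$ on $J$. Hence $\mu_h(J)\le24\ell$. □

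**Lemma 4.3.** *Suppose that, outside a null set, $f$ has variation at most $\mu_h(J_0)+|J_0|$ on $J_0$. Then*
$$\frac1{2\tau}\int_{-\tau}^{\tau}|f(t_2+y)-f(t_1+y)|\,dy\le\frac{50\alpha}{\vartheta}.$$
*This applies in particular to $f=h'$.*

*Proof.* By Lemma 4.2, the variation is at most $V=25(\alpha+2\tau)/\vartheta$. A given point belongs to $[t_1+y,t_2+y]$ for a set of $y\in[-\tau,\tau]$ of measure at most $\min\{\alpha,2\tau\}$. By Fubini's theorem, the left side is at most
$$\frac{V\min\{\alpha,2\tau\}}{2\tau}\le\frac{50\alpha}\vartheta .$$
The last assertion follows from $|h''|\le\mu_h+dt$. □

**Lemma 4.4.** *If $z\in\mathbb R^2$, $c\in\mathbb R$ and $\langle z,u(t_j)\rangle+c=f_j$ for $j=1,2,3$, then*
$$|z|\lesssim\max_j|f_j|+\frac{|f_2-f_1|}{\alpha}.$$

*Proof.* The triangle with vertices $u_j=u(t_j)$ contains its circumcentre in its interior, so it is acute. Its smallest angle is at $u_3$. The other two angles therefore lie in $(\pi/4,\pi/2)$. In particular $|u_3-u_1|\ge\sqrt2$, while $|u_2-u_1|=2\sin(\alpha/2)\ge\alpha/2$.

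The inner products of $z$ with unit vectors along these two sides are bounded in absolute value by $|f_3-f_1|/\sqrt2$ and $2|f_2-f_1|/\alpha$. The angle between the sides lies in $(\pi/4,\pi/2)$, and the estimate follows. □

We can now bound the speed of $\sigma_k$ along a path. A subscript $s$ refers to the set $B_s$, and a dot denotes differentiation in $s$.

**Lemma 4.5.** *Let $B_s\in\mathcal F$, and suppose that $s\mapsto h_s$ is Lipschitz in the supremum norm. Assume that, for each interior parameter $s$, the derivative $\dot h_s(t)$ exists for almost every $t$. Then $w_s=\sigma_k(B_s)$ is Lipschitz in $s$ and, for almost every $s$,*
$$|\dot w_s|\lesssim\|\dot h_s\|_\infty+E_s+\frac{|\dot\tau_s|}{\vartheta},\qquad E_s=\frac{|M_{\tau_s}\dot h_s(t_2)-M_{\tau_s}\dot h_s(t_1)|}{\alpha}. \tag{4.6}$$
*Here $t_1,t_2,\alpha$ come from a triple active for $g_s$.*

*Proof.* Since $r(h_s)\ge1/k$, the function $\tau_s$ is Lipschitz and bounded away from zero. Hence $g_s$, $r(g_s)$ and $w_s$ are Lipschitz in $s$.

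For fixed $t$, the function $(s,\tau)\mapsto M_\tau h_s(t)$ has a jointly continuous partial derivative in $\tau$. By dominated convergence, its partial derivative in $s$ is $M_\tau\dot h_s(t)$. It is therefore differentiable, and for almost every $s$,
$$\dot g_s=M_{\tau_s}\dot h_s+\dot\tau_sQ,\qquad Q(t)=\frac12\int_{-1}^1y\,h_s'(t+\tau_sy)\,dy .$$
We have $|Q|\le1$, and Lemma 4.3 gives $|Q(t_2)-Q(t_1)|\le50\alpha/\vartheta$.

The slack in each constraint of (4.2) is a nonnegative Lipschitz function of $s$. Wherever it vanishes and is differentiable, its derivative is zero. Thus, for almost every $s$,
$$\langle\dot w_s,u(t_j)\rangle+\frac d{ds}r(g_s)=-\dot g_s(t_j),\qquad j=1,2,3 .$$
Lemma 4.4 gives (4.6). □

### 4.3. Proof of Theorem 4.1

We first prove both estimates for $\sigma_k$, uniformly in $k$. Write $r_s=r(h_s)$.

*Step 1: Hausdorff perturbations.* Let $B_s=(1-s)B_0+sB_1$ for $0\le s\le1$. Then $B_s\in\mathcal F$ and $\dot h_s=\psi:=h_1-h_0$, with $\|\psi\|_\infty\le H\le2$.

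The function $r_s$ is concave, $H$-Lipschitz and at least $\varepsilon$. Hence $[0,1]$ splits into at most two intervals on which $\sqrt{r_s}$ is monotone, and
$$\int_0^1|\dot\tau_s|\,ds\le2\big(\sqrt{\varepsilon+H}-\sqrt\varepsilon\big)\le\frac{2H}{\sqrt{H+\varepsilon}}. \tag{4.7}$$
The function $M_{\tau_s}\psi$ is bounded by $H$ and is $H/\tau_s$-Lipschitz. Therefore
$$E_s\le\min\Big\{\frac{2H}\alpha,\frac H{\tau_s}\Big\}\le\frac{4H}{|J_0|}. \tag{4.8}$$
If $\varepsilon>0$, then $\tau_s\ge\vartheta\sqrt\varepsilon/2$, and so
$$E_s\le\frac{2H}{\vartheta\sqrt\varepsilon}. \tag{4.9}$$

For a bound independent of $\varepsilon$, let $0<s<1$ and put $m=\min\{s,1-s\}$ and $\ell=\sqrt{mH}$. If $|J_0|\ge\ell$, then (4.8) gives $E_s\le4\sqrt{H/m}$.

Otherwise, choose a compact interval $J\supset J_0$ of length $\ell$. Since $\mu_{h_s}=(1-s)\mu_{h_0}+s\mu_{h_1}$,
$$|\psi''|\le\mu_{h_0}+\mu_{h_1}\le\mu_{h_s}/m .$$
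The mean of $\psi'$ on $J$ has absolute value at most $2H/\ell$. By Lemma 4.2, almost everywhere on $J$,
$$|\psi'|\le\frac{2H}\ell+\frac{24\ell}{m\vartheta}\le\frac{26}\vartheta\sqrt{\frac Hm}.$$
The same bound holds for $E_s$, which is the absolute value of an average of $\psi'$ over points of $J_0$.

In both cases $E_s\le26\vartheta^{-1}\sqrt{H/m}$, and $m^{-1/2}$ is integrable on $(0,1)$. Using this bound when $H\ge\varepsilon$, and (4.9) when $H<\varepsilon$, we get
$$\int_0^1E_s\,ds\lesssim\frac1\vartheta\frac H{\sqrt{H+\varepsilon}} .$$
Integrating (4.6), and using (4.7) and $H+\varepsilon\le3$, proves (i) for $\sigma_k$.

*Step 2: flows.* Fix $s$. For all but countably many $t$, the set $B_s$ has a unique support point $x(t)$ in the direction $u(t)$. At these $t$, Danskin's formula for the derivative of a maximum gives
$$\dot h_s(t)=\langle v(x(t),s),u(t)\rangle .$$
Thus $|\dot h_s|\le1$ and
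$$|\dot h_s(t)-\dot h_s(t')|\le|x(t)-x(t')|+|t-t'| .$$
We have $x=h_su+h_s'u'$, so $dx=(h_s+h_s'')u'$. Since $0\le h_s+h_s''\le\mu_{h_s}$ as measures, Lemma 4.3 applies to $\dot h_s$. It gives $E_s\le50/\vartheta$.

It remains to bound $\dot\tau_s$, for which we use the argument behind Glaeser's inequality [4]. Trajectories of a unit flow have acceleration at most $2$. Hence $h_s(t)+s^2$ is convex in $s$, and $r_s-s^2$ is concave by (4.3). At a point $s\in[a,b]$ of differentiability, for $0<y\le d$,
$$0\le r_{s\pm y}\le r_s\pm y\dot r_s+y^2,\qquad\text{so}\qquad|\dot r_s|\le\frac{r_s}y+y .$$
If $\sqrt{r_s}>\vartheta/2$, then $\dot\tau_s=0$. Otherwise, take $y=\min\{\sqrt{r_s},d\}$ to obtain, almost everywhere,
$$|\dot\tau_s|\le\frac{|\dot r_s|}{2\sqrt{r_s}}\le1+\frac\vartheta d .$$
Now (4.6) gives $|\dot w_s|\lesssim1/\vartheta+1/d$, which proves (ii) for $\sigma_k$.

*Step 3: passage to the limit.* As $k\to\infty$ through odd integers, $P_k\to A+\varepsilon\mathbb B$ in the Hausdorff distance. By Lemma 4.1, the maps $\sigma_k$ take values in one compact set. Tychonoff's theorem gives a pointwise convergent subnet. Its limit $\sigma$ satisfies $B+\sigma(B)\subset A+\varepsilon\mathbb B$ and inherits (i) and (ii). □

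**Corollary 4.1.** *Let $B\subset R\mathbb B$ fit into the planar compact convex set $A$ in every orientation. Then there is a $2\pi$-periodic map $w:\mathbb R\to\mathbb R^2$ such that*
$$R_\theta B+w(\theta)\subset A,\qquad|w(\theta)-w(\theta')|\lesssim R\,|\theta-\theta'| .$$

*Proof.* Rescale to $R=1$, and apply Theorem 4.1 with $\varepsilon=0$ and $\vartheta=d=1$. Set $w(\theta)=\sigma(R_\theta B)$. □

**Remark 4.1.** Placing the origin in $B$, we may take $R=\operatorname{diam}B$. During a full turn, each point of $B$ then travels at most an absolute multiple of $\operatorname{diam}B$, whatever the size and shape of $A$. This strengthens [7, Theorem 1.4].

The next example shows that the rotation hypothesis cannot be omitted from Theorem 4.1.

**Example 4.1.** For $0<\delta\le1/2$, let
$$A=\operatorname{conv}\{(-1,0),(1,0),(0,\delta)\},\qquad B_\pm=\operatorname{conv}\{(-\tfrac12,0),(\tfrac12,0),(\pm\tfrac12,\delta)\}.$$
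The three triangles have the same height, so the apex of $B_\pm$ must be carried to the apex of $A$. Hence $A\dot-B_\pm=\{(\mp\frac12,0)\}$, whereas $\mathcal H(B_+,B_-)\le\delta$. Nonemptiness alone gives no modulus of continuity independent of $A$.

## 5. OPTIMAL LIPSCHITZ CONSTANTS FOR APPROXIMATE SOLUTION MAPS

For a set-valued map $\Gamma$, let $\operatorname{sel}(\Gamma)$ be the infimum of the Lipschitz constants of its selections. Define
$$
\begin{aligned}
L_n^{\rm rot}(\varepsilon)&=\sup_{(A,B)}\operatorname{sel}\big(\rho\mapsto S_\varepsilon(A,\rho B)\big),\\
L_n^{\rm in}(\varepsilon)&=\sup_{A}\operatorname{sel}\big(B\mapsto S_\varepsilon(A,B)\big),\\
L_n^{\rm out}(\varepsilon)&=\sup_{B}\operatorname{sel}\big(A\mapsto S_\varepsilon(A,B)\big).
\end{aligned}
$$
Only admissible pairs are allowed, and families of sets carry the Hausdorff distance.

An *$\varepsilon$-motion* is a continuous path $(\rho(s),w(s))$ with $w(s)\in S_\varepsilon(A,\rho(s)B)$. Its length is the sum of the lengths of its two components. For two exact positions $(\rho_i,w_i)$, with $w_i\in S_0(A,\rho_iB)$, take the infimum of the lengths of the $\varepsilon$-motions joining them. Let $L_n^{\rm mot}(\varepsilon)$ be the supremum of this quantity over all admissible pairs and exact positions. The path of orientations may be chosen freely here.

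**Theorem 5.1.** *For all sufficiently small $\varepsilon>0$, up to positive factors depending only on $n$,*
$$L_2^{\rm rot}\asymp L_2^{\rm mot}\asymp1,\qquad L_2^{\rm in}\asymp\varepsilon^{-1/2},\qquad L_2^{\rm out}\asymp\varepsilon^{-1},$$
*and, for $n\ge3$,*
$$L_n^{\rm rot}\asymp L_n^{\rm mot}\asymp\varepsilon^{-1/2},\qquad L_n^{\rm in}\asymp L_n^{\rm out}\asymp\varepsilon^{-1}.$$

Two of the lower-bound constructions use a familiar fact: a slab circumscribed about a body of constant width imposes a linear equation on its position. See Kuperberg [10] for this point of view.

**Lemma 5.1.** *Let $\psi$ be an odd $C^2$ function on $\mathbb S$, with $|\psi|+|\psi''|\le1$ along every great circle parametrized by arc length. Then $1+\psi$ is the support function of a convex body $B_\psi\subset2\mathbb B$. For unit vectors $v_1,\dots,v_m$, put*
$$A=\{x\in4\mathbb B:\ |\langle x,v_i\rangle|\le1,\ i=1,\dots,m\}.$$

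*(i) If $|w|\le2$ and $\langle w,v_i\rangle=-\psi(v_i)$ for all $i$, then $w\in S_0(A,B_\psi)$.*

*(ii) If $w\in S_\varepsilon(A,B_\psi)$, then $|\langle w,v_i\rangle+\psi(v_i)|\le\varepsilon$ for all $i$.*

*Proof.* Along each great circle, $1+\psi+\psi''\ge0$. The positively homogeneous extension of $1+\psi$ is therefore convex on every two-dimensional subspace, and hence convex. Since $|\psi|\le1$, the corresponding body lies in $2\mathbb B$. Finally,
$$h_{B_\psi+w}(\pm v_i)=1\pm\big(\psi(v_i)+\langle w,v_i\rangle\big),$$
which gives both assertions. □

*Proof of Theorem 5.1.*

*Step 1: upper bounds.* Proposition 2.1 and the Steiner point give $L_n^{\rm in},L_n^{\rm out}\le5n/\varepsilon$. Corollary 3.1 gives $L_n^{\rm rot}\le6n/\sqrt\varepsilon$. In the plane, Theorem 4.1(i) gives $L_2^{\rm in}\lesssim\varepsilon^{-1/2}$, and Corollary 4.1 gives $L_2^{\rm rot}\lesssim1$.

To join two positions, first translate inside the convex set $S_\varepsilon(A,\rho_0B)\subset3\mathbb B$ to the value of a selection. Follow that selection along the path supplied by (2.1), and then translate to the final position. This shows that
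$$L_n^{\rm mot}\le12+\pi+\pi L_n^{\rm rot}. \tag{5.1}$$

For the lower bounds, we may work with sets in $4\mathbb B$, because $S_{\varepsilon/4}(A/4,B/4)=S_\varepsilon(A,B)/4$. The pair $A=\{0\}$, $B=\{e_1\}$, with orientations $\pm I$, shows that $L_2^{\rm rot}$ and $L_2^{\rm mot}$ are bounded away from zero.

*Step 2: perturbations of the outer set.* Let $B=\mathbb B$, $\delta=4\varepsilon$ and
$$A_\pm=\operatorname{conv}\big((\mathbb B\pm e_1)\cup((1-\delta)\mathbb B\mp e_1)\big).$$
The ball fits into both sets, and $\mathcal H(A_+,A_-)\le\delta$. At the two unit vectors
$$-\tfrac\delta2e_1\pm\sqrt{1-\delta^2/4}\;e_2,$$
the support function of $A_+$ equals $1-\delta/2$. Averaging the corresponding inequalities in (2.3) gives $w_1\ge1-2\varepsilon/\delta=1/2$ on $S_\varepsilon(A_+,B)$. By symmetry, $w_1\le-1/2$ on $S_\varepsilon(A_-,B)$. Thus $L_n^{\rm out}\gtrsim\varepsilon^{-1}$ for every $n\ge2$.

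*Step 3: perturbations of the inner set in the plane.* Let $k\ge3$ be odd, and put
$$\eta=\frac1{2k^2},\qquad\alpha=\frac\pi{2k},\qquad\psi(u(t))=\eta\sin kt .$$
Define $A$ as in Lemma 5.1, with $v_1=u(\alpha)$ and $v_2=u(-\alpha)$. For every rotated copy of $\pm\psi$, the equations in Lemma 5.1(i) have a solution with
$$|w_1|\le\eta/\cos\alpha\le1,\qquad|w_2|\le\eta/\sin\alpha\le1 .$$
Hence $B_\psi$ and $B_{-\psi}$ fit into $A$ in every orientation.

Their Hausdorff distance is $2\eta=k^{-2}$. By Lemma 5.1(ii), $|w_2\sin\alpha\pm\eta|\le\varepsilon$ on $S_\varepsilon(A,B_{\pm\psi})$. If $\varepsilon\le\eta/2$, any two points, one from each solution set, are therefore at distance at least
$$\frac\eta{\sin\alpha}\ge\frac1{\pi k}. \tag{5.2}$$
Every selection has Lipschitz constant at least $k/\pi$. Taking the largest odd $k$ with $4k^2\varepsilon\le1$ gives $L_2^{\rm in}\gtrsim\varepsilon^{-1/2}$.

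*Step 4: higher dimensions.* Let $n\ge3$. Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(0.9,1)$ and equal to $1$ on $[0.92,0.98]$. Put
$$\eta=6\varepsilon,\qquad K=c_0\eta^{-1/2},\qquad\phi(t)=\chi(|t|)\sin Kt,\qquad\psi_\nu(u)=\eta\,\phi(\langle\nu,u\rangle),$$
where $\nu\in\mathbb S$. For $K\ge1$, along every great circle,
$$|\psi_\nu|+|\psi_\nu''|\le\eta\big(\|\phi\|_\infty+\|\phi'\|_\infty+\|\phi''\|_\infty\big)\lesssim\eta K^2=c_0^2 .$$
Choose the absolute constant $c_0$ so small that Lemma 5.1 applies. We then take $\varepsilon$ small enough that $K\ge1$ and $\eta\le1/2$. Let $B=B_{\psi_{e_3}}$, so that $\rho B=B_{\psi_\nu}$ with $\nu=\rho e_3$.

Take unit vectors $a_1,a_2,a_3\in\operatorname{span}\{e_1,e_2\}$ with sum zero. Define $A$ as in Lemma 5.1, with
$$v_i=\sqrt{1-\eta^2}\,a_i+\eta e_3,\qquad i=1,2,3 .$$
Write $\phi_i=\phi(\langle\nu,v_i\rangle)$ and $\bar\phi=(\phi_1+\phi_2+\phi_3)/3$. The equations $\langle w,v_i\rangle=-\eta\phi_i$ have the solution $w=w'-\bar\phi e_3$, where $w'\in\operatorname{span}\{e_1,e_2\}$ satisfies
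$$\langle w',a_i\rangle=-\frac{\eta(\phi_i-\bar\phi)}{\sqrt{1-\eta^2}} .$$
Since $\sum\langle w',a_i\rangle^2=\frac32|w'|^2$ and $\sum(\phi_i-\bar\phi)^2\le3$, we have $|w'|\le1$. Thus $|w|\le2$, and $B$ fits into $A$ in every orientation.

On the other hand, $v_1+v_2+v_3=3\eta e_3$. Lemma 5.1(ii) therefore gives
$$|w_3+\bar\phi|\le\varepsilon/\eta=1/6\qquad\text{for all }w\in S_\varepsilon(A,\rho B).$$
The lines $\mathbb Rv_i$ make angles of at least $\pi/3$ with each other, and $\arccos0.9<\pi/6$. Hence $\phi_2=\phi_3=0$ whenever $t=\langle\nu,v_1\rangle>0.9$. It follows that
$$\Big|w_3+\tfrac13\sin Kt\Big|\le\tfrac16\qquad\text{whenever }t\in[0.92,0.98]. \tag{5.3}$$

Consider any $\varepsilon$-motion from an orientation with $\nu=e_3$ to one with $\nu=v_1$. Along it, $t$ passes continuously from $\eta$ to $1$. The interval $[0.92,0.98]$ contains at least $0.06K/\pi-1$ points at which $\sin Kt$ equals $1$ and $-1$ alternately. The motion first reaches these values in increasing order. By (5.3), $w_3$ changes by at least $1/3$ between consecutive first hitting times. Thus
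$$L_n^{\rm mot}\gtrsim K\gtrsim\varepsilon^{-1/2}$$
for small $\varepsilon$. By (5.1), the same lower bound holds for $L_n^{\rm rot}$.

Finally, choose two orientations for which $\sin Kt=1$ and $\sin Kt=-1$ in (5.3). The corresponding bodies are at Hausdorff distance at most $2\eta=12\varepsilon$. Their $\varepsilon$-solution sets are separated by at least $1/3$. Hence $L_n^{\rm in}\gtrsim\varepsilon^{-1}$. □

**Remark 5.1.** Estimate (5.2) also holds for $\varepsilon=0$. Therefore the Hölder exponent $1/2$ in Theorem 4.1(i) cannot be increased while the constant stays independent of $A$. Step 2 shows that the improvement over $1/\varepsilon$ is lost once $A$ is allowed to vary.

**Remark 5.2.** The sets in Steps 2–4 depend on $\varepsilon$, as the definition of a worst-case constant permits. For $L_n^{\rm rot}$ with $n\ge3$, Example 3.1 attains the optimal order with one fixed pair. Step 4 gives different information: for its pairs, no choice of the path of orientations avoids a translation of total length of order $\varepsilon^{-1/2}$.

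## 6. CONCLUSIONS

For a fixed convex set in the plane, the ability to fit after small rotations acts as a constraint qualification for the Minkowski difference. It gives exact selections that are Hölder under Hausdorff perturbations of the inner set and Lipschitz along flows, with constants independent of the containing set. From dimension three on, a positive tolerance is needed in general, and its optimal cost under rotations is $\varepsilon^{-1/2}$. For sets that fit in every orientation, Theorem 5.1 gives the precise gain from treating perturbations separately. We have not determined the best constant in Corollary 4.1, or the possible growth rates of the shortest $\varepsilon$-motion for a single fixed pair.
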